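\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}

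\title[A Short Proof for Linear-Quadratic Zero-Sum MFTG]
{Linear-Quadratic Zero-Sum Mean-Field Type Games:\\ A Short Proof of the Optimality Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mean field type games, Zero sum games, Algebraic Riccati equations.}

\begin{document}

\begin{abstract}
Carmona, Hamidouche, Lauri\`ere and Tan showed that two algebraic Riccati equations determine a closed-loop saddle point of a discounted linear-quadratic zero-sum mean-field type game with common noise. A short and self-contained proof of this theorem is given. It rests on two observations: the state equation is an orthogonal decomposition in the space of adapted processes, and the Riccati equation places the graph of the feedback in the kernel of a symmetric matrix. The saddle point property is obtained against all admissible deviations, linear or not. The same observations give the open-loop optimality conditions, and they connect the two equilibria without any invertibility assumption on the dynamics.
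\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean-field models describe a large population of exchangeable agents through one representative agent and her distribution \cite{HMC,LL}. In a mean-field type game (MFTG), finitely many decision makers act on such a population; see \cite{LaLa} for a general framework in discrete time. With two decision makers and opposite objectives, one obtains a model both for competing coalitions and for the robust control of a population.

Linear-quadratic (LQ) games are the main class in which the equilibrium is explicit. Without mean-field terms, their theory is part of $H^\infty$ control \cite{BB}, and they serve as a benchmark for policy optimization \cite{ZYB}. In continuous time, saddle points were characterized over an infinite horizon by Sun, Yong and Zhang \cite{SYZ}, and with mean-field terms by Li, Shi and Yong \cite{LSY}; see \cite{Wang} for their computation. The discounted game in discrete time with common noise was solved by Carmona, Hamidouche, Lauri\`ere and Tan \cite{CHLT}. Their main theorem \cite[Proposition~36, Lemma~38, Corollary~39]{CHLT} constructs a closed-loop saddle point from two algebraic Riccati equations.

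The proof in \cite{CHLT} uses eight auxiliary statements. A cross term between the two controls, absent from their continuous-time counterpart, is handled by deriving one more Riccati equation for each player and identifying it with the original one through a block inversion formula. For the finite-horizon version in \cite[Theorem~2]{ZLKB}, the reader is referred to that proof or to \cite{BB}. The shortest approach we know to results of this type is the direct method of square completion, developed for MFTG in \cite{BDT1,BDT2}. Applied here, it would split the state into its mean and its fluctuation, expand a candidate value function along each part up to a finite horizon, pass to the limit by a transversality argument, and complete the squares in the controls.

In this note, we prove the theorem with no separate analysis of the two parts, no finite horizon, no square to expand and no best-response Riccati equation. The state is the orthogonal sum of its predictable part and the noise, so Pythagoras' theorem writes the utility as a constant plus a quadratic form in the state $x$ and the control $u$. By the Riccati equation, the kernel of this form contains the graph of the feedback $\bF$, so the form depends only on $u-\bF x$. A unilateral deviation leaves one of the two components of $u-\bF x$ equal to zero, and the theorem follows.

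The ingredients are classical. The identity we reach is the one the direct method aims at, and in continuous time saddle points are read off from its analogue \cite{SYZ,LSY}. Treating the expectation as an operator follows Elliott, Li and Ni \cite{ELN}, and Hilbert space methods for mean-field LQ games are used in \cite{SWW}. Writing the Riccati equation as a system for the pair $(P,F)$, together with the associated factorization of the cost, belongs to the Popov--Yakubovich theory; see \cite{IOW,Mal}. Our contribution is a shorter derivation, which streamlines the direct method and does not rest on a new principle. It also covers the open-loop optimality conditions of \cite{CHLT} and weakens the hypotheses under which the two equilibria agree.

Section~\ref{sec:model} states the game and Section~\ref{sec:setup} rewrites it in a Hilbert space. The main theorem is proved in Section~\ref{sec:closed}, see Proposition~\ref{prop:main} and Corollary~\ref{cor:aux}. The remaining sections are not needed for it. Section~\ref{sec:open} treats open-loop controls, Section~\ref{sec:link} compares the two equilibria, and Section~\ref{sec:conc} concludes. Statement numbers in \cite{CHLT} refer to the arXiv version.

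\section{Model and Problem Formulation}
\label{sec:model}

Let $(\epsilon^0_t)_{t\ge0}$ and $(\epsilon^1_t)_{t\ge0}$ be the common and the idiosyncratic noise. All these random vectors of $\RR^d$ are independent and square integrable. For each $j$, the $\epsilon^j_t$ with $t\ge1$ are centered and identically distributed. The initial terms need not be centered. We set
\[
\cF_t=\sigma(\epsilon^0_s,\epsilon^1_s: s\le t),\qquad
\cF^0=\sigma(\epsilon^0_s:s\ge0),\qquad
\bar\xi=\EE[\xi\,|\,\cF^0],\qquad
\epsilon_t=\epsilon^0_t+\epsilon^1_t .
\]
Player $i\in\{1,2\}$ uses an adapted control $u_i$ with values in $\RR^\ell$. The state starts from $x_0=\epsilon_0$ and follows
\begin{equation}
\label{eq:state}
x_{t+1}=Ax_t+\bar A\bar x_t+\sum_{i=1}^2\big(B_iu_{i,t}+\bar B_i\bar u_{i,t}\big)+\epsilon_{t+1}.
\end{equation}
Write $\tilde A=A+\bar A$, and define $\tilde B_i,\tilde Q,\tilde R_i$ in the same way. The matrices $Q,\tilde Q$ are symmetric, and $R_i,\tilde R_i$ are symmetric positive definite. We gather the two players by setting
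\[
u=\binom{u_1}{u_2},\qquad B=\begin{pmatrix}B_1&B_2\end{pmatrix},\qquad
R=\begin{pmatrix}R_1&0\\0&-R_2\end{pmatrix},
\]
and likewise for $\tilde B,\tilde R$. Given $\gamma\in(0,1)$, player~1 minimizes and player~2 maximizes
\begin{equation}
\label{eq:utility}
J(u)=\EE\sum_{t\ge0}\gamma^t\Big[y_t^\top Qy_t+z_t^\top\tilde Qz_t
+(u_t-\bar u_t)^\top R(u_t-\bar u_t)+\bar u_t^\top\tilde R\bar u_t\Big],
\end{equation}
where $y_t=x_t-\bar x_t$ and $z_t=\bar x_t$.

\section{Probabilistic setup}
\label{sec:setup}

In any dimension, $\cH$ denotes the Hilbert space of adapted processes with finite norm for the inner product
\[
\ip ab=\sum_{t\ge0}\gamma^t\,\EE[a_t^\top b_t].
\]
Note that $\epsilon=(\epsilon_t)_{t\ge0}\in\cH$. A control $u$ is \emph{admissible} if $u$ and its state $x$ belong to $\cH$.

For two matrices $G,\tilde G$ of the same size, the bold letter $\bG=[G,\tilde G]$ denotes the operator
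\[
\bG\xi=G(\xi-\bar\xi)+\tilde G\bar\xi .
\]
The map $\xi\mapsto\bar\xi$ is an orthogonal projection of $L^2$ that commutes with matrices. Hence sums, products, inverses and adjoints (written $\bG^\top$) are computed on the two matrices separately, and $\bG\succeq0$ when $G,\tilde G\succeq0$. In short, bold operators are handled like matrices. They act on $\cH$ time by time, because $\bar\xi=\EE[\xi\,|\,\epsilon^0_0,\dots,\epsilon^0_t]$ whenever $\xi$ is $\cF_t$-measurable.

Let $S$ be the delay on $\cH$, given by $(Sa)_0=0$ and $(Sa)_{t+1}=a_t$. It commutes with bold operators. For $a,b\in\cH$ we have
\begin{equation}
\label{eq:S}
\ip{Sa}{Sb}=\gamma\ip ab,\qquad \ip{Sa}{\epsilon}=0 .
\end{equation}
The first equality is a change of index. The second holds because $\epsilon_{t+1}$ is centered and independent of $\cF_t$. For an admissible control, \eqref{eq:state} and \eqref{eq:utility} become
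\begin{equation}
\label{eq:game}
x=S(\bA x+\bB u)+\epsilon,\qquad J(u)=\ip x{\bQ x}+\ip u{\bR u}.
\end{equation}

\section{Closed-loop information structure}
\label{sec:closed}

\subsection{Admissible policies}

A policy of player $i$ is a pair $\theta_i=(K_i,L_i)$ of $\ell\times d$ matrices. It prescribes the control $u_{i,t}=(-1)^i(K_iy_t+L_iz_t)$. A profile $(\theta_1,\theta_2)$ is admissible if its state is in $\cH$. Its control $u$ is then admissible, and we write $C(\theta_1,\theta_2)=J(u)$.

\begin{definition}
An admissible profile $(\theta_1^*,\theta_2^*)$ is a \emph{closed-loop saddle point} if
\[
C(\theta_1^*,\theta_2)\le C(\theta_1^*,\theta_2^*)\le C(\theta_1,\theta_2^*)
\]
for all admissible profiles $(\theta_1^*,\theta_2)$ and $(\theta_1,\theta_2^*)$.
\end{definition}

\subsection{Algebraic Riccati equations}

For a symmetric $d\times d$ matrix $P$, let
\[
H=\begin{pmatrix}\cM&\cL\\ \cL^\top&\cN\end{pmatrix}
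=\begin{pmatrix}Q-P+\gamma A^\top PA&\gamma A^\top PB\\ \gamma B^\top PA&R+\gamma B^\top PB\end{pmatrix}.
\]
The blocks of $\cL$ and $\cN$ corresponding to the players are denoted by $\cL_i$ and $\cN_{ij}$. A second symmetric matrix $\tilde P$ and the coefficients with a tilde define $\tilde H,\tilde\cM,\tilde\cL,\tilde\cN$. We put $\bH=[H,\tilde H]$ and $\bN=[\cN,\tilde\cN]$. The hypotheses of \cite{CHLT} are the Riccati equations and sign conditions
\begin{gather}
\cM-\cL\cN^{-1}\cL^\top=0,\qquad \tilde\cM-\tilde\cL\tilde\cN^{-1}\tilde\cL^\top=0,\label{eq:ARE}\\
\cN_{11}\succ0\succ\cN_{22},\qquad \tilde\cN_{11}\succ0\succ\tilde\cN_{22}.\label{eq:sign}
\end{gather}

Under \eqref{eq:sign} the inverses exist. Indeed, for $\{i,j\}=\{1,2\}$, eliminating $v_j$ from $\cN v=w$ gives
\[
D_iv_i=w_i-\cN_{ij}\cN_{jj}^{-1}w_j,\qquad D_i:=\cN_{ii}-\cN_{ij}\cN_{jj}^{-1}\cN_{ji},
\]
and $D_1\succeq\cN_{11}\succ0\succ\cN_{22}\succeq D_2$. Taking $w=-\cL^\top$ yields the explicit gains
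\begin{equation}
\label{eq:gains}
F:=-\cN^{-1}\cL^\top=\binom{-K_1^*}{K_2^*},\qquad
K_i^*=(-1)^{i+1}D_i^{-1}\big(\cL_i^\top-\cN_{ij}\cN_{jj}^{-1}\cL_j^\top\big).
\end{equation}
The same formulas with tildes define $\tilde F$ and $L_i^*$. The policies $\theta_i^*=(K_i^*,L_i^*)$ thus prescribe $u=\bF x$.

The definition of $F$ says that $\cL^\top+\cN F=0$, and the Riccati equation says that $\cM+\cL F=0$. Together with their analogues with tildes, they read
\begin{equation}
\label{eq:kernel}
\bH\binom{I}{\bF}=0 .
\end{equation}

\begin{lemma}
\label{lem:key}
If $\bP$ is symmetric and $(\bP,\bF)$ satisfies \eqref{eq:kernel}, then for every admissible $u$,
\begin{equation}
\label{eq:key}
J(u)=\ip\epsilon{\bP\epsilon}+\ip e{\bN e},\qquad\text{where } e=u-\bF x .
\end{equation}
\end{lemma}

\begin{proof}
Let $m=\bA x+\bB u$, so that $x=Sm+\epsilon$. Since $\bP$ is symmetric and commutes with $S$, \eqref{eq:S} gives $\ip x{\bP x}=\gamma\ip m{\bP m}+\ip\epsilon{\bP\epsilon}$. Therefore
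\begin{equation}
\label{eq:form}
J(u)-\ip\epsilon{\bP\epsilon}
=\ip x{(\bQ-\bP)x}+\ip u{\bR u}+\gamma\ip m{\bP m}
=\ip{\binom xu}{\bH\binom xu}.
\end{equation}
By \eqref{eq:kernel}, the vector $\binom{x}{\bF x}$ is in the kernel of the symmetric operator $\bH$. We may thus subtract it from both arguments on the right, which leaves $\binom0e$.
\end{proof}

\subsection{Sufficient condition}

We can now prove the main theorem of \cite{CHLT}.

\begin{proposition}
\label{prop:main}
Let $P,\tilde P$ be symmetric matrices satisfying \eqref{eq:ARE} and \eqref{eq:sign}, and assume that the profile $(\theta_1^*,\theta_2^*)$ given by \eqref{eq:gains} is admissible. Then it is a closed-loop saddle point, with value
\begin{equation}
\label{eq:value}
C(\theta_1^*,\theta_2^*)=\EE\big[y_0^\top Py_0+z_0^\top\tilde Pz_0\big]
+\frac{\gamma}{1-\gamma}\EE\big[(\epsilon^1_1)^\top P\epsilon^1_1+(\epsilon^0_1)^\top\tilde P\epsilon^0_1\big].
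\end{equation}
Along its trajectory, $\cN(u_t-\bar u_t)+\cL^\top y_t=0$ and $\tilde\cN\bar u_t+\tilde\cL^\top z_t=0$. Moreover, as long as her opponent keeps the equilibrium policy, neither player gains from any adapted deviation for which the resulting control is admissible.
\end{proposition}

\begin{proof}
The two relations restate $u=\bF x$. For this control $e=0$, so the utility is $\ip\epsilon{\bP\epsilon}$ by \eqref{eq:key}. This equals \eqref{eq:value}, because $\epsilon_0=x_0$ and $\bar\epsilon_t=\epsilon^0_t$ for $t\ge1$.

If player 2 keeps her policy, then $e_2=0$ whatever player 1 does, and the last term of \eqref{eq:key} is $\ip{e_1}{\bN_{11}e_1}\ge0$. If player 1 keeps hers, then $e_1=0$, and that term is $\ip{e_2}{\bN_{22}e_2}\le0$.
\end{proof}

The statements for the auxiliary games, \cite[Proposition~36 and Lemma~38]{CHLT}, are special cases.

\begin{corollary}
\label{cor:aux}
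For $\xi\in\RR^d$, consider the game
\[
y_0=\xi,\qquad y_{t+1}=Ay_t+Bu_t+\epsilon^1_{t+1},\qquad u_{i,t}=(-1)^iK_iy_t,
\]
with utility $\EE\sum_t\gamma^t(y_t^\top Qy_t+u_t^\top Ru_t)$. Let $P$ be symmetric and satisfy the conditions without tildes in \eqref{eq:ARE} and \eqref{eq:sign}. If $(K_1^*,K_2^*)$ is admissible, then it is a saddle point, its value is $\xi^\top P\xi+\frac{\gamma}{1-\gamma}\EE[(\epsilon^1_1)^\top P\epsilon^1_1]$, and its trajectory satisfies $\cN u_t+\cL^\top y_t=0$. The same holds for $(L_1^*,L_2^*)$ and $\tilde P$ in the game with coefficients $\tilde A,\tilde B,\tilde Q,\tilde R$ and noise $\epsilon^0$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:main} with all barred coefficients equal to zero, $\epsilon^0\equiv0$, $\epsilon^1_0=\xi$, $\tilde P=P$ and $L_i=K_i$. The second game differs only in notation.
\end{proof}

\begin{remark}
The cross term $\cN_{12}$ discussed in \cite[Remarks~31 and~37]{CHLT} causes no difficulty here. In \eqref{eq:key} it couples $e_1$ with $e_2$, and one of them vanishes under a unilateral deviation.
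\end{remark}

\begin{remark}
Three points help in comparing our statements with those of \cite{CHLT}.

(a) We have corrected misprints. In the formula printed there for both gains at once, the case $i=2$ needs the opposite sign and the transposed cross term; \eqref{eq:gains} is the solution of the optimality condition stated in their Proposition~36. An inverse is also missing in the Riccati equation of their Lemma~38.

(b) In Corollary~\ref{cor:aux}, admissibility refers to the initial state $\xi$, as it does in the proof of \cite[Corollary~30]{CHLT}. This is necessary. Take $d=1$, $A=2$, $B=0$, $Q=1$, $\gamma=1/2$ and no noise. Then $P=-1$ meets the conditions and every policy is admissible from $0$, but the utility from $\xi=1$ is infinite. The distinction disappears for a random $y_0$ with $\EE[y_0y_0^\top+\epsilon^1_1(\epsilon^1_1)^\top]\succ0$. Indeed, with $G=A-B_1K_1+B_2K_2$,
\[
\ip yy=\sum_{t\ge0}\gamma^t\,\EE\Big[|G^ty_0|^2+\frac{\gamma}{1-\gamma}|G^t\epsilon^1_1|^2\Big].
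\]
Admissibility from such a $y_0$ forces $\sum_t\gamma^t\|G^t\|^2<\infty$, hence admissibility from every $\xi$.

(c) The model of \cite{CHLT} allows $\gamma\in[0,1]$, although the value formula requires $\gamma<1$. Our proof holds at both endpoints, with value $\ip\epsilon{\bP\epsilon}$. For $\gamma=0$, definiteness of the inner product was never used. For $\gamma=1$, admissibility and $\EE|\epsilon_t|^2\le\EE|x_t|^2$ force $\epsilon_t=0$ for $t\ge1$, so that $\epsilon\in\cH$ still holds.
\end{remark}

\section{Open-loop information structure}
\label{sec:open}

We now deduce the open-loop optimality conditions of \cite{CHLT} from \eqref{eq:S} and \eqref{eq:game}.

\subsection{Admissible controls}

Call $\bG=[G,\tilde G]$ \emph{stable} if $\sqrt\gamma\,G$ and $\sqrt\gamma\,\tilde G$ have spectral radius less than $1$. Then $I-S\bG$ is invertible on $\cH$ by the Neumann series, since $\|(S\bG)^n\|\le\gamma^{n/2}\max(\|G^n\|,\|\tilde G^n\|)$. In this section we make the following assumption, which is implied by \cite[Assumption~1]{CHLT}.

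\begin{assumption}
\label{ass:stable}
The operator $\bA$ is stable.
\end{assumption}

Every $u\in\cH$ is then admissible. It is an \emph{open-loop saddle point} if
\[
J(u_1,u_2+\beta_2)\le J(u_1,u_2)\le J(u_1+\beta_1,u_2)\qquad\text{for all }\beta_1,\beta_2\in\cH .
\]
Adding $\beta\in\cH$ to the control adds to the state the solution $V\in\cH$ of $V=S(\bA V+\bB\beta)$. With $J_0(\beta)=\ip V{\bQ V}+\ip\beta{\bR\beta}$, the \emph{convexity-concavity condition} is
\begin{equation}
\label{eq:cc}
J_0(\beta_1,0)\ge0\ge J_0(0,\beta_2)\qquad\text{for all }\beta_1,\beta_2\in\cH .
\end{equation}

\subsection{Equilibrium condition}

The adjoint of the delay is $(S^*a)_t=\gamma\EE[a_{t+1}\,|\,\cF_t]$, and it also commutes with bold operators. The \emph{adjoint process} of $u$ is the solution $p\in\cH$ of
\begin{equation}
\label{eq:adjoint}
p=S^*(\bA^\top p+2\bQ x).
\end{equation}
It exists and is unique because $I-S^*\bA^\top=(I-S\bA)^*$. This is \cite[Definition~10]{CHLT}, with the integrability needed for summation by parts made explicit. The next result corresponds to \cite[Propositions~12 and~14]{CHLT}.

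\begin{proposition}
\label{prop:PMP}
A control $u\in\cH$ is an open-loop saddle point if and only if $\bB^\top p+2\bR u=0$ and \eqref{eq:cc} holds.
\end{proposition}

\begin{proof}
The equations for $V$ and $p$ give $\ip{\bA^\top p+2\bQ x}{V}=\ip p{\bA V+\bB\beta}$, that is, $2\ip{\bQ x}V=\ip{\bB^\top p}\beta$. Hence, for $s\in\RR$,
\begin{equation}
\label{eq:expand}
J(u+s\beta)-J(u)=s\ip{\bB^\top p+2\bR u}{\beta}+s^2J_0(\beta).
\end{equation}
A polynomial $as+bs^2$ is nonnegative on $\RR$ exactly when $a=0$ and $b\ge0$. Apply this to \eqref{eq:expand} for $\beta=(\beta_1,0)$, and to its opposite for $\beta=(0,\beta_2)$.
\end{proof}

\subsection{Identification of the equilibrium}

The two open-loop Riccati equations of \cite{CHLT} are the components of
\begin{equation}
\label{eq:AREo}
\bP^o=\gamma(\bA^\top\bP^o+2\bQ)(\bA+\bB\bF),\qquad\text{where }\bF=-\tfrac12\bR^{-1}\bB^\top\bP^o .
\end{equation}
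We recover \cite[Proposition~13]{CHLT} as follows.

\begin{corollary}
\label{cor:ident}
Let $\bP^o$ solve \eqref{eq:AREo}, and assume that the control generated by $u=\bF x$ is admissible. Then its adjoint process is $p=\bP^ox$, and $\bB^\top p+2\bR u=0$. It is therefore an open-loop saddle point if and only if \eqref{eq:cc} holds.
\end{corollary}

\begin{proof}
By \eqref{eq:S}, $S^*S=\gamma I$ and $S^*\epsilon=0$, so $S^*x=\gamma(\bA+\bB\bF)x$. Thus $S^*(\bA^\top\bP^o+2\bQ)x=\bP^ox$, which is \eqref{eq:adjoint}. The definition of $\bF$ gives $\bB^\top p+2\bR u=0$.
\end{proof}

\subsection{A sufficient condition for convexity-concavity}

The following criterion is a dissipation inequality in the sense of Willems \cite{Wil}.

\begin{lemma}
\label{lem:cc}
Condition \eqref{eq:cc} holds if, for $i=1,2$, there is a symmetric $\bP_i$ such that
\[
\bH_i:=\begin{pmatrix}(-1)^{i-1}\bQ-\bP_i+\gamma\bA^\top\bP_i\bA&\gamma\bA^\top\bP_i\bB_i\\
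\gamma\bB_i^\top\bP_i\bA&\bR_i+\gamma\bB_i^\top\bP_i\bB_i\end{pmatrix}\succeq0 .
\]
\end{lemma}

\begin{proof}
If only the component $\beta_i$ of $\beta$ is nonzero, then $V=S(\bA V+\bB_i\beta_i)$. The computation \eqref{eq:form}, now without noise, gives
$(-1)^{i-1}J_0(\beta)=\ip{\binom V{\beta_i}}{\bH_i\binom V{\beta_i}}\ge0$.
\end{proof}

In \cite[Lemma~17 and Corollary~20]{CHLT}, the lower right block of $\bH_i$ is assumed positive definite and its Schur complement zero or nonnegative. These hypotheses imply $\bH_i\succeq0$, so the existence theorem for Riccati equations quoted there is not needed.

\section{Connection between the two equilibria}
\label{sec:link}

In \cite[Section~6]{CHLT}, the two kinds of Riccati equations are compared when $\ell=d$ and the matrices $B_i,\tilde B_i,P,\tilde P$ are invertible. The comparison of the equilibria also uses the invertibility of $A$ and $\tilde A$. These assumptions can be dropped by keeping $\bF$ as an unknown, a device used for open-loop games in \cite{JOAS}. Written out, \eqref{eq:kernel} is the system
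\begin{equation}
\label{eq:system}
\bP=\bQ+\gamma\bA^\top\bP(\bA+\bB\bF),\qquad
\bR\bF+\gamma\bB^\top\bP(\bA+\bB\bF)=0,
\end{equation}
which makes sense for nonsymmetric $\bP$ too. When $\bP$ is symmetric and $\cN,\tilde\cN$ are invertible, eliminating $\bF$ gives back \eqref{eq:ARE}.

\begin{lemma}
\label{lem:link}
The solutions $(\bP,\bF)$ of \eqref{eq:system} and the solutions $\bP^o$ of \eqref{eq:AREo} are in bijection, with the same $\bF$, through
\[
\bP^o=2\gamma\bP(\bA+\bB\bF),\qquad \bP=\bQ+\tfrac12\bA^\top\bP^o .
\]
\end{lemma}

\begin{proof}
Consider these two equations together with $\bF=-\frac12\bR^{-1}\bB^\top\bP^o$. Substituting the first into the other two gives \eqref{eq:system}. Substituting the other two into the first gives \eqref{eq:AREo}.
\end{proof}

\begin{corollary}
Under Assumption~\ref{ass:stable} and the hypotheses of Proposition~\ref{prop:main}, the control $u^*$ generated by $(\theta_1^*,\theta_2^*)$ is an open-loop saddle point if and only if \eqref{eq:cc} holds. If $\bA+\bB\bF$ is stable, no other control is an open-loop saddle point.
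\end{corollary}

\begin{proof}
The first claim follows from Lemma~\ref{lem:link} and Corollary~\ref{cor:ident}. For the second, let $u$ be an open-loop saddle point, let $e=u-\bF x$, and set
\[
V=\big(I-S(\bA+\bB\bF)\big)^{-1}S\bB\bN e,\qquad \beta=\bF V+\bN e .
\]
Then $V=S(\bA V+\bB\beta)$, so replacing $u$ by $u+s\beta$ replaces $e$ by $e+s\bN e$. By \eqref{eq:key}, the derivative of $J(u+s\beta)$ at $s=0$ is $2\ip{\bN e}{\bN e}$. It vanishes by \eqref{eq:expand} and Proposition~\ref{prop:PMP}. As $\bN$ is invertible, $e=0$, and so $u=u^*$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have derived the closed-loop saddle point theorem of \cite{CHLT} from the two relations \eqref{eq:S} and the kernel form \eqref{eq:kernel} of the Riccati equations. The same relations give the open-loop conditions and show that the two equilibria share their control process. As in \cite{CHLT}, the solvability of the Riccati equations is a hypothesis. The convergence of the policy optimization methods proposed there is a separate question, which we have not addressed.

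\end{document}
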